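\documentclass[a4paper]{lipics-v2021}

\usepackage{amsthm,amsmath,amssymb,url,hyperref}
\nolinenumbers

\newcommand{\ee}{\mathrm{e}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\code}{\mathsf{code}}

\title{Every Computable Word Is a Finite-State Image of the Signs of One Linear Recurrence}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Sign Descriptions}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Model checking, linear recurrence sequences, noisy toric words, Sturmian words, finite-state transducers, prefix-independent languages}

\begin{document}

\maketitle

\begin{abstract}
Call an infinite word \emph{universal} if every computable infinite word can be obtained from it, effectively, by a deterministic finite-state transducer (which may erase letters). We construct a non-degenerate integer linear recurrence sequence (LRS) whose sign description is universal, although it is a Sturmian word up to vanishing noise. More generally, we prove three results about two-letter codings of irrational circle rotations. (i) If the data are algebraic and two discontinuities of the coding lie on one orbit, then for every $\varepsilon>0$ some trace with noise $O(n^{-1+\varepsilon})$ is both universal and the sign description of a real algebraic LRS. This is the converse of a theorem of Vahanwala, by which all noisy traces are almost-periodic when no two discontinuities share an orbit. (ii) Model checking each of these fixed words has Turing degree $\mathbf{0}''$, the maximum for a computable word, already for prefix-independent $\omega$-regular languages. It therefore remains undecidable with oracles for the Skolem, Positivity and Halting problems. (iii) For almost every starting point, no trace with noise $O(n^{-1-\varepsilon})$ is universal.
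\end{abstract}

\section{Introduction}

A \emph{circle system} $(\theta,Z,\sigma)$ consists of an irrational number $\theta$, a finite non-empty subset $Z$ of the circle $\TT=\mathbb{R}/\ZZ$, and a locally constant coding $\sigma:\TT\setminus Z\to\{-1,1\}$ that changes sign at every point of $Z$. Let $\|\cdot\|$ denote the distance to the nearest integer, and let $\nu(n)$ tend to $0$. A word $x\in\{-1,1\}^\omega$ is a \emph{trace from $\alpha$ with noise $\nu$} if each letter $x(n)$ equals $\sigma(\beta)$ for some $\beta$ with $\|\beta-\alpha-n\theta\|<\nu(n)$. The choice $Z=\{0,\theta\}$ gives the Sturmian words and their noisy versions. Writing $\ee(\beta)=\exp(2\pi i\beta)$, we call a point $\beta$ \emph{algebraic} if $\ee(\beta)$ is an algebraic number. The system is algebraic if $\theta$ and all points of $Z$ are algebraic in this sense.

Noisy traces occur in verification as \emph{sign descriptions} $(\operatorname{sign}\mu_n)_{n\in\NN}$ of linear recurrence sequences (LRS). If the LRS is \emph{simple}, i.e., has no repeated characteristic root, then its sign description is \emph{almost-periodic}: every factor that occurs infinitely often does so with bounded gaps \cite{prefixind,toric}. By a theorem of Sem\"enov \cite{semenov}, an effective form of this property suffices for \emph{model checking}, i.e., for deciding whether the word belongs to a given $\omega$-regular language. In this way, model checking simple LRS reduces to their Positivity problem \cite{powerofpos}, for which decision procedures have recently been announced (see \cite{hejian} and the references there). With repeated roots, almost periodicity can fail \cite[Sec.~4]{prefixind}, and deciding Positivity at order six would solve open problems in Diophantine approximation \cite{pos6}.

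Vahanwala \cite{noisy} treats the lower-order terms of a non-simple LRS as noise, and gives a condition under which noise is harmless. Call a pair $\zeta,\zeta+h\theta\in Z$ with $h\ge1$ a \emph{connection}. If there is no connection (the \emph{independent discrete orbit condition}), then every noisy trace is almost-periodic, and model checking is decidable under natural effectiveness assumptions. Sturmian systems have a connection. For them, \cite[Sec.~5]{noisy} constructs noisy traces that are not almost-periodic, and observes that noise of size $1/n$ leads to Diophantine hardness.

Someone who is free to choose the noise can of course use a connection to write an arbitrary message. An LRS has no such freedom, since its noise is given by a fixed algebraic formula. We ask how much information noise of this kind can carry, and we find that it can carry every computable message at once.

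To be precise, a \emph{transducer} is a deterministic finite automaton that writes a finite, possibly empty, word on each transition. An infinite word $x$ is \emph{universal} if there is an algorithm that, given a program for an infinite word $z$ over a finite alphabet, returns a transducer that maps $x$ to $z$. A computable universal word thus lies in the greatest computable transducer degree, in the sense of \cite{degrees}. It is easy to build such a word by interleaving the computations of all Turing machines. On the other hand, no almost-periodic word is universal, because transducers preserve almost periodicity \cite{msu}, \cite[Thm.~3.2]{toric}.

Our first contribution shows that the condition of \cite{noisy} is exact for circle systems (Thm.~\ref{thm:main}). Take any algebraic circle system with a connection, any algebraic starting point, and any $\varepsilon>0$. Then there is a non-degenerate real algebraic LRS whose sign description is a trace with noise $O(n^{-1+\varepsilon})$, and is universal. Here \emph{non-degenerate} means that no quotient of distinct characteristic roots is a root of unity. For a suitable Sturmian system, the LRS can be taken over the integers (Cor.~\ref{cor:sturmian}).

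Our second contribution is the exact complexity of model checking these words (Thm.~\ref{thm:degree}). For a regular language $R$, let $\Rec(R)$ be the set of infinite words in which infinitely many positions begin a factor from $R$. This language is $\omega$-regular and \emph{prefix-independent}, i.e., membership is unaffected by finitely many edits. For each of our words $x$, deciding whether $x\in\Rec(R)$ is $\Pi^0_2$-complete. Thus every $\Pi^0_2$ statement, such as the twin prime conjecture or $\mathsf{P}\ne\mathsf{NP}$, asserts that some regular pattern recurs in the signs of one fixed integer LRS. It follows unconditionally that the reduction of model checking to Positivity \cite{powerofpos} does not extend to non-simple LRS.

Our third contribution concerns the size of the noise. Our perturbation rule produces a universal word from every real starting point (Prop.~\ref{prop:hide}). In contrast, for almost every starting point, no trace with noise $O(n^{-1-\varepsilon})$ is universal (Prop.~\ref{prop:threshold}). In this sense, the rate $1/n$ considered in \cite{noisy} is critical.

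The proof uses targets that drift slowly along the circle. Seen from such a target, the angle of rotation varies and passes through rational values, at which the orbit briefly runs over a regular grid. These episodes are the major arcs of the theory of lattice points near curves \cite{huxley}. We use the grid as a ruler to read off fractional parts of algebraic functions of time. We choose the functions so that the trace lists the truth table of a universal Diophantine equation, by means of a digit coding familiar from work on Hilbert's tenth problem \cite{jones,matiyasevich}. Displaying solutions would only give $\Sigma^0_1$-hardness. For universality, the transducer must also know that \emph{no line of a table is missing}. This depends on the continued fraction of the angle, about which little is known. We therefore add a second, coarser ruler, whose appearance in the trace certifies that the next table is complete.

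Hilbert's tenth problem has previously been applied to linear dynamical systems with a semi-algebraic \emph{set} of initial points \cite[Sec.~5]{survey}. Undecidability results for a fixed LRS appear in \cite{rich}, which builds on \cite{hs}; they concern first-order theories that have access to the values of the sequence, and not just to its signs. We note that our recurrences have very large order, that we give no bound on the speed of our transducers, and that our results do not settle the decidability of Positivity or Ultimate Positivity.

\section{Drifting Targets}
\label{sec:targets}

In this section we define an auxiliary word $w$ and describe the measurements that can be read from it. We write $w[n,n']$ for the factor $w(n)\cdots w(n')$.

\subsection{The marked word}

Fix $\kappa>0$ such that $1/\kappa$ is an odd integer greater than $40$, and put
\[
a=1-40\kappa,\qquad b_0=1-20\kappa,\qquad b_1=1-18\kappa,\qquad b_2=1-16\kappa .
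\]
The \emph{drift} is $f(t)=\frac1\pi\arctan(t^{-a})$. Since $1+a=2b_0$, for large $t$ we have
\begin{equation}\label{eq:drift}
|f'(t)|\le \tfrac13\, t^{-2b_0},\qquad f''(t)\asymp t^{-1-2b_0}.
\end{equation}
Given a real $\varphi$ and an irrational $\vartheta$, let $X(t)=\varphi+t\vartheta+f(t)$.

A \emph{test} is a pair $(r,\eta)$, where $r\in\QQ[s,s^{-1}]$ and $\eta$ is a positive rational multiple of an integer power of $s$. Its \emph{slack} at $s>0$ is $\eta(s)-\|r(s)\|$. Fix a finite non-empty list of tests, to be specified in Sec.~\ref{sec:tests}, and an integer $C\ge1$ that bounds the absolute values of all their exponents. Let $D$ be an odd multiple of $1/\kappa$ with
\[
\kappa D\ge 2C+3 .
\]
At time $n$, the tests will be evaluated at $s=n^{1/D}$. In this section and the next, implied constants and the meaning of ``large'' depend only on $\kappa$, $D$ and the tests.

Give each test $T$ its own prime $\ell_T\ge5$, and let $k=6\prod_T\ell_T$. The following points of the group $\frac1k\ZZ/\ZZ$ are called \emph{ports}.
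\begin{itemize}
\item Level $1$: the \emph{base port} $1/2$, and the points of order $3$, which are \emph{gauge ports}.
\item Level $2$: the \emph{base port} $0$; the points of order $k$, which are \emph{gauge ports}; and for each test $T$, the points of order $\ell_T$, which are the \emph{ports of $T$}.
\end{itemize}
For a port $\rho$ of level $i$, let
\[
Y_\rho(n)=n^{b_i}\tan\pi\bigl(X(n)-\rho\bigr).
\]

\begin{definition}\label{def:marked}
A time $n\ge1$ carries a \emph{mark} at the port $\rho$ in the following cases, where $s=n^{1/D}$.
\begin{enumerate}
\item If $\rho$ is a base port: a white mark, called a \emph{tick}, when $|Y_\rho(n)|<n^{-\kappa}$, and a black mark, called a \emph{fault}, when $n^{-\kappa}\le|Y_\rho(n)|<2/3$.
\item If $\rho$ is a gauge port: a white mark, called an \emph{echo}, when $|Y_\rho(n)|<n^{-\kappa}$, and a black mark, called a \emph{unit}, when $|Y_\rho(n)-1|<n^{-\kappa}$.
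\item If $\rho$ is a port of the test $(r,\eta)$: a white mark when $|Y_\rho(n)-r(s)|<\eta(s)$.
\end{enumerate}
The letter $w(n)$ of the \emph{marked word} records the port and the colour if $n$ carries exactly one mark, and is blank otherwise.
\end{definition}

There is no mark at $\rho$ if the tangent is undefined. For large $n$, a mark at $\rho$ implies $|Y_\rho(n)|\le n^\kappa$, and hence
\begin{equation}\label{eq:near}
\|X(n)-\rho\|\le n^{\kappa-b_1}=o(f(n)).
\end{equation}
In particular, a large $n$ carries at most one mark.

\subsection{Frames}

For $i\in\{1,2\}$, an \emph{$i$-frame} is an interval $[n,n']$ whose endpoints are consecutive ticks of level $i$, and which contains an echo, a unit, and no fault of level $i$. A $2$-frame \emph{passes} a test if it contains a mark at one of the ports of the test, and \emph{fails} it otherwise. These notions depend only on the factor $w[n,n']$.

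For $i\in\{0,1,2\}$, we call a positive integer $N$ \emph{$i$-good} if there is a reduced fraction $p/q$ with
\[
N^{b_i}\le q\le 4N^{b_i},\qquad |\vartheta-p/q|\le N^{-2b_0}.
\]
If $p/q$ is a convergent of $\vartheta$, then $\lfloor q^{1/b_0}\rfloor$ is $0$-good. So there are infinitely many $0$-good integers, and we can compute arbitrarily large ones if $\vartheta$ is computable.

The first lemma says that frames can always be trusted.

\begin{lemma}\label{lem:sound}
Let $[n,n']$ be an $i$-frame with $n$ large. Then $n'-n\le10n^{b_i}$, and $n$ is $i$-good. If $i=2$ and $s=n^{1/D}$, then the frame passes every test whose slack at $s$ is at least $s^{-C-1}$, and fails every test whose slack at $s$ is at most $-s^{-C-1}$.
\end{lemma}
\begin{proof}
Let $b=b_i$, $\delta=n^{-b-\kappa}$, $\xi=\vartheta+f'(n)$, and let $\rho_0$ be the base port of level $i$. We have $n^{2b-1-2b_0}\le\delta n^{-7\kappa}$. Since $n$ is a tick, Taylor's theorem and \eqref{eq:drift} give
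\[
X(n+j)\equiv\rho_0+j\xi+O(\delta)\pmod 1\qquad(0\le j\le10n^b).
\]
By Dirichlet's theorem, some integer $j$ with $1\le j\le10n^b$ satisfies $\|j\xi\|\le1/(10n^b)$. Then $|Y_{\rho_0}(n+j)|\le\pi/10+o(1)<2/3$, so $n+j$ is a tick or a fault. Hence $n'-n\le j\le10n^b$.

Since $n'$ is a tick, $\|(n'-n)\xi\|=O(\delta)$. So there is a reduced fraction $p/q$ such that $q$ divides $n'-n$ and $|\xi-p/q|=O(\delta/(n'-n))$. Thus
\[
X(n+j)\equiv\rho_0+jp/q+O(\delta)\pmod 1\qquad(0\le j\le n'-n),
\]
and $jp/q$ runs over the whole group $\Gamma=\frac1q\ZZ/\ZZ$.

The frame contains an echo at some gauge port $\rho_1$, so $\rho_1-\rho_0$ is within $O(\delta)$ of $\Gamma$. This difference has order $6$ if $i=1$, and order $k$ if $i=2$. In both cases it generates a group containing all ports of level $i$, so all these ports are within $O(\delta)$ of $\Gamma$. Hence, for each port $\rho$ of level $i$, the set $\{X(j)-\rho: n\le j\le n'\}$ is within Hausdorff distance $O(\delta)$ of $\Gamma$.

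For $j\in[n,n']$ and $|t|\le n^{\kappa-b}$, we have $j^b\tan\pi t=\pi n^bt+O(n^{-\kappa})$. With $g=\pi n^b/q$, we conclude the following for each port $\rho$ of level $i$.
\begin{itemize}
\item[($*$)] Each element of $g\ZZ\cap[-2n^\kappa,2n^\kappa]$ is within $O(n^{-\kappa})$ of some value $Y_\rho(j)$ with $j\in[n,n']$. Each such value that lies in $[-2n^\kappa,2n^\kappa]$ is within $O(n^{-\kappa})$ of $g\ZZ$.
\end{itemize}
The frame contains a unit, so $lg=1+O(n^{-\kappa})$ for some integer $l\ge1$. If $l\ge2$, then $\lfloor l/2\rfloor g$ is within $o(1)$ of $[1/3,1/2]$, and ($*$) produces a fault. Therefore $g=1+O(n^{-\kappa})$. It follows that $q=(\pi+o(1))n^b$, and
\[
|\vartheta-p/q|\le\tfrac13n^{-2b_0}+O(n^{-2b-\kappa})\le n^{-2b_0}.
\]
So $n$ is $i$-good.

Finally, let $i=2$, and let $\rho$ be a port of the test $(r,\eta)$. Both $r(s)$ and $\eta(s)$ are $O(s^C)$, and $s^Cn^{-\kappa}\le s^{-C-3}$. Over the frame, $r(j^{1/D})$ and $\eta(j^{1/D})$ vary by $O(s^Cn^{b-1})=O(s^{-C-3})$. By ($*$), the integer nearest to $r(s)$ is within $O(s^{-C-3})$ of some $Y_\rho(j)$. If the slack is at least $s^{-C-1}$, this $j$ carries a mark at $\rho$. Conversely, if some $j\in[n,n']$ carries a mark at $\rho$, then $Y_\rho(j)=O(s^C)$. By ($*$), this value is within $O(s^{-C-3})$ of an integer, so the slack exceeds $-s^{-C-1}$.
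\end{proof}

The second lemma says that a good integer is followed by many frames of the next level.

\begin{lemma}\label{lem:complete}
Let $i\in\{1,2\}$, and let $N$ be large and $(i-1)$-good. For every real $t\in[N,2N]$, the interval $[t-N^{1-\kappa},t+N^{1-\kappa}]$ contains an $i$-frame.
\end{lemma}
\begin{proof}
Let $b=b_i$, $b'=b_{i-1}=b-2\kappa$, $Q=\pi t^b$ and $\xi=\vartheta+f'(t)$. We shall first find a reduced fraction $p/q$ such that
\begin{equation}\label{eq:fraction}
k\mid q,\qquad q=Q\bigl(1+O(N^{-3\kappa/2})\bigr),\qquad p/q=\xi+O(N^{-2b_0-3\kappa/2}).
\end{equation}

Let $p_0/q_0$ witness that $N$ is $(i-1)$-good. Then $q_0\asymp N^{b'}$ and $|\xi-p_0/q_0|\le2N^{-2b_0}$. Choose integers $p_1,q_1$ with $q_0p_1-q_1p_0=1$ and $0\le q_1<q_0$. We have $p_1-q_1\xi=1/q_0+q_1(p_0/q_0-\xi)$ and $b'\ge b_0$. Hence, for both $j=0$ and $j=1$,
\begin{equation}\label{eq:basis}
q_j=O(N^{b'}),\qquad p_j-q_j\xi=O(N^{b'-2b_0}).
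\end{equation}
Write $(Q,Q\xi)=u(q_0,p_0)+v(q_1,p_1)$ with $u,v$ real. Then $v=Q(q_0\xi-p_0)=O(N)$.

Choose a non-zero integer $v'\equiv q_0\pmod k$ with $v'=v+O(1)$. We look for $u'\equiv-q_1\pmod k$ coprime to $v'$. A prime dividing both $k$ and $v'$ divides $q_0$, so it divides no such $u'$. Suppose $v'$ has $\omega$ other prime divisors. By inclusion--exclusion, among any $J$ consecutive terms of the progression $-q_1+k\ZZ$, at least $J2^{-\omega}-2^\omega$ are divisible by none of them. The divisor bound gives $2^\omega=O(N^{\kappa/4})$. So we can take $u'=u+O(N^{\kappa/2})$.

Let $(q,p)=u'(q_0,p_0)+v'(q_1,p_1)$. This vector is primitive, and $q\equiv-q_1q_0+q_0q_1=0\pmod k$. By \eqref{eq:basis}, $q-Q=O(N^{b'+\kappa/2})$ and $p-q\xi=O(N^{b'+\kappa/2-2b_0})$. This proves \eqref{eq:fraction}.

By \eqref{eq:drift} and \eqref{eq:fraction}, there is a real $t_0=t+O(N^{1-3\kappa/2})$ with $X'(t_0)=p/q$. The function $\psi(\tau)=X(\tau)-\tau p/q$ satisfies $\psi'(t_0)=0$, and $\psi''\asymp N^{-1-2b_0}$ on $[N/2,3N]$. Put $T=N^{(1+2b_0-b)/2}$, so that $N^b\le T\le N^{1-11\kappa}$. Within time $O(T)$ after $t_0$, the function $\psi$ increases by $1/q$. Hence there is $t_1=t_0+O(T)$ with $\psi(t_1)\in\frac1q\ZZ$. On $[t_1,t_1+2q]$, the variation of $\psi$ is
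\[
O(qTN^{-1-2b_0})=O(N^{(b-1-2b_0)/2})=O(N^{-b-4\kappa}).
\]

Since $k\mid q$, all ports lie in $\frac1q\ZZ/\ZZ$. Let $\rho_0$ be the base port of level $i$, and choose an integer $n\in[t_1,t_1+q]$ with $\psi(t_1)+np/q\equiv\rho_0\pmod1$. Then
\[
X(n+j)\equiv\rho_0+jp/q+O(N^{-b-4\kappa})\pmod1\qquad(0\le j\le q).
\]
Both $n$ and $n+q$ equal $t+O(N^{1-3\kappa/2})$, and so $\pi n^b/q=1+O(N^{-3\kappa/2})$. Thus $n$ and $n+q$ are ticks. For $0<j<q$, the point $X(n+j)$ is at distance at least $(1-o(1))/q$ from $\rho_0$, so $n+j$ is neither a tick nor a fault of level $i$. Let $\rho_1$ be a gauge port of level $i$. The point $\rho_0+jp/q$ takes the values $\rho_1$ and $\rho_1+1/q$, which gives an echo and a unit. Hence $[n,n+q]$ is an $i$-frame.
\end{proof}

Together, the lemmas give the certificate described in the Introduction. Each large $0$-good integer is followed by a $1$-frame. \emph{Every} $1$-frame that starts at a large time $n$ proves that $n$ is $1$-good, and therefore that $2$-frames occur throughout $[n,2n]$.

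\section{Universality of the Marked Word}

\subsection{Tests for arithmetic}
\label{sec:tests}

Let $S_0,S_1,\ldots$ be the standard numbering of the recursively enumerable subsets of $\NN$. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, there is an integer polynomial $U$ in $d\ge3$ variables such that $t\in S_c$ if and only if $U(c,t,y_1,\ldots,y_{d-2})=0$ has a solution in $\NN^{d-2}$. For $\mathbf y=(y_1,\ldots,y_d)$, define
\begin{gather*}
p_\lambda(\mathbf y)=U(y_d,\,4y_{d-1}+\lambda,\,y_1,\ldots,y_{d-2})\qquad(\lambda=0,1,2,3),\\
p_4(\mathbf y)=y_1+\cdots+y_{d-1},\qquad p_5(\mathbf y)=y_1+\cdots+y_d .
\end{gather*}
Let $\Delta\ge1$ bound the degrees of $p_0,\ldots,p_5$, and put $G=\Delta+1$ and $H=G^d+1$. For $\mathbf y\in\{0,\ldots,m-1\}^d$, let
\[
\code_m(\mathbf y)=\sum_{i=1}^dy_im^{G^i}<m^H .
\]
The order of the codes is the lexicographic order of the tuples, with $y_d$ most significant. We shall use two families of expressions in an integer $j$ and a large integer $m$.

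The first family recognises codes. For $h\in\{0,\ldots,H\}\setminus\{G,G^2,\ldots,G^d\}$, let
\[
V_h(j,m)=\bigl(j+\tfrac12\bigr)m^{-h-1}-\tfrac12m^{-1}.
\]
Both of the numbers $V_h\pm\frac1{2m}$ are odd multiples of $\frac12m^{-h-1}$. Thus
\begin{equation}\label{eq:digit}
\Bigl|\tfrac1{2m}-\|V_h(j,m)\|\Bigr|\ge\tfrac12m^{-H-1},\qquad
\|V_h(j,m)\|<\tfrac1{2m}\iff (j\bmod m^{h+1})<m^h .
\end{equation}
For $j\ge0$, the last condition says that digit $h$ of $j$ in base $m$ is zero.

The second family evaluates polynomials. For $\mathbf u\in\NN^d$ with $u_1+\cdots+u_d\le\Delta$, let $\langle\mathbf u\rangle=\sum_iu_iG^i$. These numbers are distinct multiples of $G$. Let $B_{\mathbf u}$ be the coefficient of $\mathbf y^{\mathbf u}$ in $(1+y_1+\cdots+y_d)^\Delta$; it divides $\Delta!$. If $p_\lambda=\sum_{\mathbf u}c_{\mathbf u}\mathbf y^{\mathbf u}$, we put
\[
W_\lambda(j,m)=(1+j)^\Delta\sum_{\mathbf u}\frac{\Delta!}{B_{\mathbf u}}\,c_{\mathbf u}\,m^{-\langle\mathbf u\rangle-G}\qquad(\lambda=0,\ldots,5).
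\]
For $j=\code_m(\mathbf y)$, we have $(1+j)^\Delta=\sum_{\mathbf v}B_{\mathbf v}\mathbf y^{\mathbf v}m^{\langle\mathbf v\rangle}$. On multiplying out, the terms with $\langle\mathbf v\rangle>\langle\mathbf u\rangle$ are integers, those with $\mathbf v=\mathbf u$ sum to $\Delta!\,p_\lambda(\mathbf y)m^{-G}$, and the others are $O(m^{\Delta-2G})=O(m^{-G-1})$. Since $p_\lambda(\mathbf y)=O(m^{G-1})$, we get
\begin{equation}\label{eq:eval}
\|W_\lambda(\code_m(\mathbf y),m)\|=\bigl(\Delta!\,|p_\lambda(\mathbf y)|+O(1/m)\bigr)m^{-G}.
\end{equation}

Tests have only one variable, so we must merge $j$ and $m$. Each $V_h$ and $W_\lambda$ is a rational linear combination of monomials $j^um^{-v}$ with $0\le u\le\Delta$ and $v\ge1$. Choose an integer $E\ge(\Delta+2)(H+1)$ greater than all the exponents $v$ that occur, and let $C=E\Delta+H+2$.

\begin{lemma}\label{lem:lift}
There is an integer $\Lambda\ge1$, and for each $P$ among the $V_h$ and $W_\lambda$ there is $\widehat P\in\QQ[s,s^{-1}]$ with exponents in $[-E,E\Delta]$, such that the following holds. If $m$ is a large multiple of $\Lambda$, $j$ is an integer with $|j|\le m^{H+1}$, and $s>1$ satisfies $|s^E-m^E-j|\le2s^{-C}$, then
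\[
\widehat P(s)\equiv P(j,m)+O(m^{-H-2})\pmod1 .
\]
Moreover, $s^{-1}-m^{-1}$ and $s^{-G}-m^{-G}$ are $O(m^{-H-2})$.
\end{lemma}
\begin{proof}
We obtain $\widehat P$ by replacing each monomial $j^um^{-v}$ with $s^{Eu-v}/\binom{u-v/E}{u}$. The binomial coefficient is non-zero because $0<v<E$. For $s_0=(m^E+j)^{1/E}$, the binomial series gives
\[
s_0^{Eu-v}=\sum_{l\ge0}\binom{u-v/E}{l}j^lm^{E(u-l)-v}.
\]
The terms with $l=u$ contribute exactly $P(j,m)$ to $\widehat P(s_0)$. Each term with $l<u$ contributes a fixed rational number times $j^l$ times a positive power of $m$. These contributions are integers if we let $\Lambda$ be a common denominator of the finitely many rational numbers involved. The terms with $l>u$ contribute $O(m^{(\Delta+1)(H+1)-E-1})=O(m^{-H-2})$.

Next, $s-s_0=O(m^{-C})$, and the derivative of $\widehat P$ is $O(m^{E\Delta})$ between $s$ and $s_0$. So $\widehat P(s)-\widehat P(s_0)=O(m^{-H-2})$. The last assertion follows from $s=m+O(m^{H+2-E})$ and $E\ge3H+3$.
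\end{proof}

We now fix the list of tests. All their exponents are bounded by $C$ in absolute value, and the list does not depend on $\kappa$, $\varphi$ or $\vartheta$.
\begin{itemize}
\item The \emph{format tests} are $(s^E,s^{-C})$, $(s/\Lambda,\,s^{H+1-E})$, and all the pairs $(\widehat V_h,\frac12s^{-1})$.
\item For $\lambda=0,\ldots,5$, the \emph{test for $p_\lambda$} is $(\widehat W_\lambda,\frac12s^{-G})$.
\end{itemize}
An \emph{entry} is a $2$-frame that passes all format tests. An \emph{address} is a pair $(m,\mathbf y)$, where $m$ is a positive multiple of $\Lambda$ and $\mathbf y\in\{0,\ldots,m-1\}^d$. Its \emph{value} is $m^E+\code_m(\mathbf y)$. As $m^H\le(m+1)^E-m^E$, distinct addresses have distinct values. We say that an entry starting at $n$ \emph{has} an address if the value of that address is within $2s^{-C}$ of $s^E$, where $s=n^{1/D}$.

\begin{lemma}\label{lem:entries}
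\begin{enumerate}
\item Every entry that starts at a large time has a unique address $(m,\mathbf y)$. It passes the test for $p_\lambda$ if and only if $p_\lambda(\mathbf y)=0$. The values of the addresses of successive such entries are non-decreasing.
\item Let $N$ be large and $1$-good. Every address whose value $K$ satisfies $N\le K^{D/E}\le2N$ is the address of an entry.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We apply Lem.~\ref{lem:sound} to the tests in turn. The first format test gives an integer $K$ with $|s^E-K|\le2s^{-C}$. The second gives a multiple $m$ of $\Lambda$ with $s-m=O(s^{H+1-E})$, so that $j=K-m^E=O(m^H)$. By Lem.~\ref{lem:lift}, the slack of $(\widehat V_h,\frac12s^{-1})$ is
\[
\tfrac1{2m}-\|V_h(j,m)\|+O(m^{-H-2}).
\]
By \eqref{eq:digit}, this test is passed if and only if $(j\bmod m^{h+1})<m^h$. Since $j=O(m^H)$, the case $h=H$ forces $0\le j<m^H$. The other cases then force $j=\code_m(\mathbf y)$ for some $\mathbf y$. By Lem.~\ref{lem:lift} and \eqref{eq:eval}, the slack of the test for $p_\lambda$ is at least $\frac13m^{-G}$ if $p_\lambda(\mathbf y)=0$, and at most $-\frac13m^{-G}$ otherwise. Finally, $K$ is the integer nearest to $n^{E/D}$, which is non-decreasing in $n$.

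(2) Apply Lem.~\ref{lem:complete} with $t=K^{D/E}$. The resulting $2$-frame satisfies $s^E=K(1+O(N^{-\kappa}))=K+O(s^{-C-3})$. If the address is $(m,\mathbf y)$, then also $|s-m|\le(1+o(1))s^{H+1-E}/E$. So in each of the first two format tests $(r,\eta)$, the slack is at least $\eta(s)/2$, and the frame passes. It passes the other format tests by the equivalence established in (1).
\end{proof}

\subsection{Reading the tables}

Let $S_c[m]$ be the set of all numbers $4y_{d-1}+\lambda$ such that $\lambda\le3$, $\mathbf y\in\{0,\ldots,m-1\}^d$, $y_d=c$, and $p_\lambda(\mathbf y)=0$. These finite sets are computable from $c$ and $m$. They increase with $m$, and their union is $S_c$.

An \emph{origin} is an entry that passes the test for $p_5$. A \emph{turn} is an entry that passes the test for $p_4$ while the preceding entry fails it. For $c\in\NN$ and $\lambda\le3$, let $R_{c,\lambda}$ be the set of finite words, over the alphabet of $w$, with the following properties.
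\begin{enumerate}
\item The word begins with a $1$-frame, and some origin starts after this frame has ended. Let $F_0$ be the first such origin, and let $F_1,F_2,\ldots$ be the turns after $F_0$.
\item The turn $F_{c+1}$ exists and ends at the last letter of the word.
\item Among the entries from $F_c$ up to but excluding $F_{c+1}$, at least one passes a test for one of $p_0,\ldots,p_3$. The last entry to do so passes the test for $p_\lambda$.
\end{enumerate}
These properties are expressible in first-order logic over words. So $R_{c,\lambda}$ is regular, and an automaton for it can be computed from $c$ and $\lambda$.

Let $N_c$ be the maximum of $(c+3)^D$ and a sufficiently large constant. A \emph{$c$-reading with label $\lambda$} is an interval $[n,v]$ with $n\ge N_c$ and $w[n,v]\in R_{c,\lambda}$. Its \emph{stage} is $\lfloor v^{1/D}\rfloor$.

\begin{lemma}\label{lem:readings}
Suppose that $S_c$ has at most one element in each block $\{4t,\ldots,4t+3\}$.
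\begin{enumerate}
\item If a $c$-reading has stage $m$ and label $\lambda$, then $S_c[m]$ is non-empty, and $\max S_c[m]\equiv\lambda\pmod4$.
\item If $N\ge N_c$ is $0$-good and $S_c[\lfloor N^{1/D}\rfloor]$ is non-empty, then $[N,4N]$ contains a $c$-reading.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any $1$-frame $[n,n']$ of $w$ with $n\ge N_c$. By Lem.~\ref{lem:sound}, $n$ is $1$-good, and $(n')^{1/D}=n^{1/D}+o(1)$. Let $m'$ be the least multiple of $\Lambda$ with $m'\ge n^{1/D}+1$. By Lem.~\ref{lem:entries}, some entry has the address $(m',\mathbf 0)$. It is an origin, and it starts after $n'$. Hence $F_0$ exists, and its address $(m,\mathbf 0)$ satisfies $n^{1/D}-o(1)\le m\le m'$. In particular, $m>c+1$ and $(m+1)^D\le2n$.

Let $K$ be the value of an address $(m,\mathbf y)$ with $\mathbf y\ne\mathbf0$. Then $K^{D/E}$ lies between the start of $F_0$ and $(m+1)^D$, and hence in $[n,2n]$. By Lem.~\ref{lem:entries}, the entries from $F_0$ onwards therefore run through \emph{all} addresses $(m,\mathbf y)$ in lexicographic order, possibly with consecutive repetitions.

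It follows that, for $1\le l\le c+1$, the turn $F_l$ is the first entry with address $(m,(0,\ldots,0,l))$. The entries from $F_c$ up to but excluding $F_{c+1}$ have exactly the addresses $(m,\mathbf y)$ with $y_d=c$. The endpoint $v$ of $F_{c+1}$ satisfies $m<v^{1/D}\le m+o(1)$, so $\lfloor v^{1/D}\rfloor=m$ and $v\le2n$. Since $y_{d-1}$ is the most significant coordinate after $y_d$, the hypothesis on $S_c$ shows that $w[n,v]\in R_{c,\lambda}$ if and only if $S_c[m]$ is non-empty and its maximum is congruent to $\lambda$ modulo $4$.

Every $c$-reading arises in this way from its initial $1$-frame, which proves (1). For (2), Lem.~\ref{lem:complete} with $t=3N/2$ gives a $1$-frame in $[N,2N]$. The corresponding interval $[n,v]$ lies in $[N,4N]$. It is a reading, because $m\ge\lfloor N^{1/D}\rfloor$.
\end{proof}

Readings are thus always correct, but we can only guarantee them at sparse times. The remaining step is to enumerate a word so slowly that none of its letters is missed.

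\begin{theorem}\label{thm:marked}
If $\vartheta$ is a computable irrational number and $\varphi$ is any real number, then the marked word $w$ is universal. Furthermore, from a program for $z\in\{0,1\}^\omega$ we can compute an index $c$ such that $w\in\Rec(R_{c,1}\cup R_{c,3})$ if and only if $z$ contains infinitely many $1$s.
\end{theorem}
\begin{proof}
Transducers compose, and can decode binary blocks of fixed length. It therefore suffices to consider $z\in\{0,1\}^\omega$. Let $\lambda_i=2(i\bmod2)+z(i)$, and note that $\lambda_i\ne\lambda_{i+1}$.

Given a parameter $c$, the following procedure enumerates a set. It starts with $t_0=0$, and performs these steps for $i=0,1,2,\ldots$
\begin{enumerate}
\item Enumerate the number $4t_i+\lambda_i$.
\item Search for the least $m_i$ with $4t_i+\lambda_i\in S_c[m_i]$.
\item Compute a $0$-good integer $n_i\ge\max(N_c,m_i^D)$, and set $t_{i+1}=4n_i$.
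\end{enumerate}
By Kleene's recursion theorem \cite{rogers}, we can compute from the program for $z$ an index $c$ such that the set enumerated with parameter $c$ is $S_c$ itself. For this $c$, every search in step 2 succeeds, because the number sought has just been enumerated. Hence $S_c=\{4t_i+\lambda_i: i\in\NN\}$, and
\[
t_i<m_i\le n_i<t_{i+1}<m_{i+1}.
\]
So Lem.~\ref{lem:readings} applies. The set $S_c[m]$ is empty for $m<m_0$, and its maximum is $4t_i+\lambda_i$ for $m_i\le m<m_{i+1}$.

By Lem.~\ref{lem:readings}(1), the stage of each $c$-reading lies in some interval $[m_i,m_{i+1})$, and its label is then $\lambda_i$. By Lem.~\ref{lem:readings}(2), for each $i$ there is a $c$-reading in $[n_i,4n_i]$. Its stage is at least $m_i$, and at most $4n_i<m_{i+1}$. So if we list the $c$-readings in the order of their endpoints, the labels form a word in
\[
\lambda_0^+\lambda_1^+\lambda_2^+\cdots .
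\]

A finite automaton reading $w$ can tell whether a $c$-reading ends at the current position, and if so, with which label. Our transducer also stores the last label seen. Whenever it sees a label $\lambda$ that is the first one, or differs from the stored one, it writes $\lambda\bmod2$. Its output is $z$.

Finally, only finitely many readings belong to each $i$, and one of them starts at or after $n_i$. So infinitely many positions begin a reading with an odd label if and only if $z(i)=1$ for infinitely many $i$.
\end{proof}

\section{Universal Sign Descriptions}
\label{sec:LRS}

We now hide the marked word in the noise of a circle system $(\theta,Z,\sigma)$ that has a connection. A single connection offers two ways to perturb the trace, and these will encode the two colours. The port will be encoded by the number of turns that the orbit has made around the circle, modulo $k$.

We begin with two normalisations. A \emph{symmetry} is a point $\tau\in\TT$ such that $\sigma(\beta+\tau)=\sigma(\beta)$ wherever both sides are defined. Symmetries preserve $Z$, so they form a finite cyclic group, say of order $l$. The map $\beta\mapsto l\beta$ takes our system to one that has a connection and no non-zero symmetry. A trace of the new system from $l\alpha$ with noise $\nu$ is a trace of the old one from $\alpha$ with noise $\nu$. We may therefore assume that there is no non-zero symmetry. After rotating the coordinates, we may also assume that the connection is $0,h\theta\in Z$. Both steps preserve algebraicity, and the computability of $\theta$.

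Given a real starting point $\alpha$, write $\alpha_n=\alpha+n\theta$, and let $w$ be the marked word for
\[
\varphi=\alpha/k,\qquad\vartheta=\theta/k .
\]
Then $kX(n)=\alpha_n+kf(n)$. By \eqref{eq:near}, if a large $n$ carries a mark at $\rho$, then
\begin{equation}\label{eq:left}
\alpha_n=M-(k+o(1))f(n)\quad\text{for an integer $M$ with $M/k\equiv\rho\pmod1$.}
\end{equation}
So $\alpha_n$ lies just to the left of $0$ on the circle, and $\alpha_{n+h}$ lies just to the left of $h\theta$.

We define a word $x$ from the noiseless trace $(\sigma(\alpha_n))_n$ by the following rule:
\begin{equation}\label{eq:rule}
\text{a white mark at $n$ flips letter $n$, and a black mark at $n$ flips letter $n+h$.}
\end{equation}
We allow finitely many letters of $x$ to be chosen arbitrarily in $\{-1,1\}$. This covers the finitely many $n$ with $\alpha_n\in Z$.

\begin{proposition}\label{prop:hide}
Suppose the circle system has a connection, $\theta$ is computable, and $\alpha$ is any real number. Then $x$ is a trace from $\alpha$ with noise $O(n^{-a})$, and some transducer maps $x$ to $w$. In particular, $x$ is universal.
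\end{proposition}
\begin{proof}
By \eqref{eq:left}, letter $n$ is flipped only when $\alpha_n$ is within $O(n^{-a})$ of a point of $Z$, where $\sigma$ changes sign. This proves the first claim. As $\theta$ is irrational, \eqref{eq:left} also shows that the gaps between marks, and hence between flips, tend to infinity.

Choose $0<\delta<1/10$ such that distinct points of $Z$ are more than $4\delta$ apart. In particular, $\|h\theta\|>4\delta$. We recover $w$ from $x$ in three steps.

\emph{Position.} Suppose $\|\beta-\beta'\|\ge\delta$. Since $\beta'-\beta$ is not a symmetry and the rotation is minimal, there is $j\ge0$ such that $\sigma(\beta+j\theta)$ and $\sigma(\beta'+j\theta)$ are defined and different. This is an open condition on $(\beta,\beta')$. By compactness, we can take $j<L_0$ for a constant $L_0$.

Let $L=3L_0$, and suppose that $x[n-L,n-1]=x[n'-L,n'-1]$ for large $n,n'$. Each of these factors contains at most one flip, so one of their three blocks of length $L_0$ is free of flips in both. Hence $\|\alpha_n-\alpha_{n'}\|<\delta$. By choosing one late occurrence of each factor, we obtain estimates $\widehat\alpha_n\in[-\frac12,\frac12)$ that depend only on $x[n-L,n-1]$, and satisfy $\|\alpha_n-\widehat\alpha_n\|<\delta$ for large $n$.

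\emph{Colour.} Let $\sigma_0$ and $\sigma_1$ be the values of $\sigma$ immediately to the left of $0$ and of $h\theta$. If a large $n$ is marked, then $|\widehat\alpha_n|<2\delta$. Now consider any large $n$ with $|\widehat\alpha_n|<2\delta$. Then $\|\alpha_n\|<3\delta$ and $\|\alpha_{n\pm h}\|>\delta$, so neither $n-h$ nor $n+h$ is marked. Therefore
\[
(x(n),x(n+h))=\begin{cases}
\pm(\sigma_0,\sigma_1)&\text{if $n$ is unmarked,}\\
(-\sigma_0,\sigma_1)&\text{if $n$ has a white mark,}\\
(\sigma_0,-\sigma_1)&\text{if $n$ has a black mark.}
\end{cases}
\]
So $x[n-L,n+h]$ determines whether $n$ is marked, and in which colour.

\emph{Port.} Let $M_n$ be the integer nearest to the real number $\alpha_n-\widehat\alpha_n$. Then $M_{n+1}-M_n$ is the integer nearest to $\theta+\widehat\alpha_n-\widehat\alpha_{n+1}$, which depends only on $x[n-L,n]$. A finite automaton can therefore keep track of $M_n\bmod k$. If $n$ is marked, then $M_n$ is the integer $M$ of \eqref{eq:left}, and the port is $M_n/k$.

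The transducer has a sufficiently long prefix of $w$ built in, together with the value of $M_n\bmod k$ at the end of this prefix. From then on, it writes $w(n)$ upon reading $x(n+h)$. Universality follows from Thm.~\ref{thm:marked}.
\end{proof}

It remains to realise rule \eqref{eq:rule} by a recurrence. We use the Skolem--Mahler--Lech theorem in the following form: a non-degenerate LRS over $\mathbb C$ that is not identically zero has finitely many zeros \cite[Sec.~2.1]{everest}.

\begin{theorem}\label{thm:main}
Let $(\theta,Z,\sigma)$ be an algebraic circle system, let $\alpha$ be an algebraic point, and let $0<\varepsilon<1$. The following are equivalent.
\begin{enumerate}
\item The system has a connection.
\item There is a non-degenerate real algebraic LRS whose sign description is universal, and is a trace from $\alpha$ with noise $O(n^{-1+\varepsilon})$.
\end{enumerate}
\end{theorem}
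\begin{proof}
If there is no connection, then every noisy trace is almost-periodic by \cite[Sec.~2.2]{noisy}, and hence is not universal.

Suppose there is a connection, and normalise the system as above. Choose $\kappa$ with $40\kappa\le\varepsilon$. The number $\gamma=\ee(\vartheta)$ is algebraic and is not a root of unity, and $\theta$ is computable. Let $\mathcal E$ be the ring of real-valued sequences of the form $F(n,\gamma^n)$ with $F\in\overline\QQ[t,g,g^{-1}]$. Its members are LRS whose characteristic roots are powers of $\gamma$, so they are non-degenerate.

Every mark in Def.~\ref{def:marked} is defined using inequalities of the form
\begin{equation}\label{eq:ineq}
|Y_\rho(n)-P(s)|<Q(s),\qquad s=n^{1/D},
\end{equation}
where $P,Q\in\QQ[s,s^{-1}]$ and $Q(s)>0$. We claim that for each such inequality there is a member of $\mathcal E$ that, for large $n$, is negative when the inequality holds and positive otherwise.

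The numbers $aD$ and $b_iD$ are integers, where $i$ is the level of $\rho$. Let $S=s^{b_iD}$, and let
\[
\chi=\ee(X(n)-\rho)=\ee(\varphi-\rho)\,\gamma^n\,\frac{s^{aD}+\sqrt{-1}}{s^{aD}-\sqrt{-1}} .
\]
By the half-angle formulas, \eqref{eq:ineq} is equivalent to
\[
S^2(1-\operatorname{Re}\chi)-2SP\operatorname{Im}\chi+(P^2-Q^2)(1+\operatorname{Re}\chi)<0 .
\]
After multiplying by $s^{2aD}+1$ and a power of $s$, this becomes $F(s,\gamma^n)<0$. Here $F\in\overline\QQ[s,g,g^{-1}]$ is real-valued for real $s$ and $|g|=1$. It is not the zero polynomial, because it is positive when $\chi=-1$ and $s>0$. Hence
\[
\widetilde F(s^D,g)=\prod_{\omega^D=1}F(\omega s,g)
\]
defines a non-zero element $\widetilde F$ of $\overline\QQ[t,g,g^{-1}]$. Since $D$ is odd, the factors with $\omega\ne1$ form complex conjugate pairs when $s$ is real and $|g|=1$. So $\widetilde F(n,\gamma^n)$ is $F(s,\gamma^n)$ times a non-negative number. By the Skolem--Mahler--Lech theorem, it is non-zero for large $n$. This proves the claim.

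Let $\mu^\circ\in\mathcal E$ be the product of these sequences over all inequalities that define white marks. Let $\mu^\bullet\in\mathcal E$ be their product over the inequalities that define units, together with the two inequalities $|Y_\rho(n)|<2/3$ and $|Y_\rho(n)|<n^{-\kappa}$ at each base port. For large $n$, both $\mu^\circ_n$ and $\mu^\bullet_n$ are non-zero. The former is negative exactly when $n$ has a white mark, and the latter exactly when $n$ has a black mark.

The set $Z$ has even size. Pair up the points $\ee(\zeta)$ for $\zeta\in Z$, and multiply the real affine forms that define the lines through these pairs. After adjusting the sign, we get a polynomial $\Phi$ on the plane, with real algebraic coefficients, such that $\operatorname{sign}\Phi(\ee(\beta))=\sigma(\beta)$ for $\beta\notin Z$. Since $\ee(\alpha_n)=\ee(\alpha)\gamma^{kn}$, the sequence
\[
\mu_n=\Phi(\ee(\alpha_n))\,\mu^\circ_n\,\mu^\bullet_{n-h}
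\]
belongs to $\mathcal E$. For large $n$, its sign is given by rule \eqref{eq:rule}.

It remains to remove the finitely many zeros. The terms $\mu_n$ lie in a fixed number field and have logarithmic height $O(n+1)$. By Liouville's inequality, there is an integer $B\ge2$ such that $|\mu_n|>B^{-n-1}$ whenever $\mu_n\ne0$. The LRS $\mu_n+B^{-n-1}$ is non-degenerate, has no zeros, and has the same sign as $\mu_n$ for large $n$. Prop.~\ref{prop:hide} applies to its sign description.
\end{proof}

The order of this LRS is large because a single sign has to carry all the inequalities. If semi-algebraic predicates are allowed, a very small system suffices.

\begin{corollary}\label{cor:lds}
Let $A$ be a real algebraic $l\times l$ matrix, let $v$ be a real algebraic vector, and let $P$ be the monic polynomial of least degree with $P(A)v=0$. Suppose that $P$ has a repeated non-zero root $\xi$, and a non-zero root $\lambda$ such that $\lambda/|\lambda|$ is not a root of unity. Then the coding of $(A^nv)_{n\in\NN}$ by some finite semi-algebraic partition of $\mathbb R^l$ is universal.
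\end{corollary}
\begin{proof}
For polynomials $Q$, the maps that send $Q(A)v$ to $Q(\xi)$, $Q'(\xi)$ and $Q(\lambda)$ are well defined. They extend to linear forms with algebraic coefficients, whose values at $A^nv$ are $\xi^n$, $n\xi^{n-1}$ and $\lambda^n$. Thus $n$ and $(\lambda/|\lambda|)^n$ are semi-algebraic functions of $A^nv$. So is the letter $w(n)$ of the marked word with $\varphi=0$ and $\ee(\vartheta)=\lambda/|\lambda|$. Apply Thm.~\ref{thm:marked}.
\end{proof}

For example, after adding a constant coordinate, the corollary applies to the loop $(t,u,v)\leftarrow(t+1,\,u-2v,\,2u+v)$ started at $(0,1,0)$.

\section{Prefix-Independent Verification}

Membership of a computable word in the language of a deterministic parity automaton is a Boolean combination of $\Pi^0_2$ statements, each saying that a certain state is visited infinitely often. So model checking a computable word is decidable with an oracle for $\mathbf0''$. Our sign descriptions attain this bound even on prefix-independent languages. This needs a short additional argument, because the transducer of Prop.~\ref{prop:hide} counts from the beginning of the word.

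\begin{theorem}\label{thm:degree}
Let $x$ be a sign description constructed in the proof of Thm.~\ref{thm:main}. Deciding whether $x\in\Rec(R)$, given a regular language $R$, is $\Pi^0_2$-complete. Hence model checking $x$ has Turing degree $\mathbf0''$, both for all $\omega$-regular languages and for the prefix-independent ones.
\end{theorem}
\begin{proof}
The problem is in $\Pi^0_2$ because $x$ is computable. For hardness, we reduce from the $\Pi^0_2$-complete problem of whether a given recursively enumerable set is infinite \cite{rogers}. Let $z(i)=1$ if a new element is enumerated at step $i$, and $z(i)=0$ otherwise. By Thm.~\ref{thm:marked}, we can compute $c$ such that the set is infinite if and only if $w\in\Rec(R')$, where $R'=R_{c,1}\cup R_{c,3}$.

We can run the decoder of Prop.~\ref{prop:hide} on any finite word over $\{-1,1\}$. It uses the first $L$ and the last $h$ letters only as context, and we initialise its counter to $k/2$. Let $R$ be the regular language of words that decode to a member of $R'$.

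Every word of $R'$ begins with a mark at the port $1/2$. So every sufficiently late occurrence of a word of $R'$ in $w$ yields an occurrence of a word of $R$ in $x$, starting $L$ positions earlier.

Conversely, a sufficiently late factor of $x$ decodes to the corresponding factor of $w$, except that some constant $\tau\in\frac1k\ZZ/\ZZ$ is subtracted from every port. Suppose that the result is in $R'$. It then contains marks at $0$, at $1/2$, and at some point $\rho$ of order $3$. So $\tau$, $\tau+1/2$ and $\tau+\rho$ are all ports. There are three possibilities for a non-zero port $\tau$.
\begin{itemize}
\item If $\tau$ has odd prime order $\ell$, then $\tau+1/2$ has order $2\ell$.
\item If $\tau$ has order $k$, then $\tau+1/2$ has order $k/2$.
\item If $\tau=1/2$, then $\tau+\rho$ has order $6$.
\end{itemize}
None of $2\ell$, $k/2$ and $6$ is the order of a port. Hence $\tau=0$, and the factor of $w$ itself belongs to $R'$. We conclude that $x\in\Rec(R)$ if and only if $w\in\Rec(R')$.
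\end{proof}

The Skolem problem is in $\Sigma^0_1$, and the Positivity problem is in $\Pi^0_1$. Both therefore reduce to the Halting problem, and we obtain the following.

\begin{corollary}
Prefix-independent model checking of the sign descriptions in Thm.~\ref{thm:degree} is undecidable even with oracles for the Halting problem and for the Skolem and Positivity problems of arbitrary real algebraic LRS.
\end{corollary}

\section{The Sturmian Case}

The Sturmian system with $Z=\{0,\theta\}$ has a connection with $h=1$, and no non-zero symmetry. Following \cite{noisy}, write the letter of the arc from $0$ to $\theta$ as $1$, and the other letter as $0$. Rule \eqref{eq:rule} then has a simple form. It rewrites certain occurrences of $01$, whose gaps tend to infinity, as $11$ or as $00$.

\begin{corollary}\label{cor:sturmian}
For every $\varepsilon>0$ there is a non-degenerate integer LRS whose sign description is universal, and is a trace of a Sturmian system with noise $O(n^{-1+\varepsilon})$. The conclusions of Thm.~\ref{thm:degree} hold for this sign description.
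\end{corollary}
\begin{proof}
Choose $\vartheta$ with $\ee(\vartheta)=(3+4i)/5$, which is not a root of unity. Apply the construction of Thm.~\ref{thm:main} to the Sturmian system with $\theta=k\vartheta$ and $\alpha=0$. The polynomial $\Phi$ can be taken to have rational coefficients.

The polynomial $\widetilde F$ for an inequality at the port $\rho$ has the form $F_0(t,\ee(-\rho)g)$. Here $F_0$ has coefficients in $\QQ(i)$, and depends on $\rho$ only through its order. The roots of unity of a given order form a Galois-stable set, so the product over all ports of that order has coefficients in $\QQ(i)$. Hence $\mu^\circ_n$ and $\mu^\bullet_n$ lie in $\QQ(i)\cap\mathbb R=\QQ$. The resulting LRS is rational, and multiplying it by a suitable positive geometric sequence makes it an integer LRS with the same signs.
\end{proof}

By Prop.~\ref{prop:hide}, when $\theta$ is computable, rule \eqref{eq:rule} yields a universal trace from every starting point, and the exponent $a$ of its noise can be arbitrarily close to $1$. No rule with an exponent above $1$ has this property.

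\begin{proposition}\label{prop:threshold}
Let $(\theta,Z,\sigma)$ be a circle system, and let $\varepsilon>0$. For Lebesgue-almost every $\alpha$, every trace from $\alpha$ with noise $O(n^{-1-\varepsilon})$ is almost-periodic, and hence is not universal.
\end{proposition}
\begin{proof}
The set of $\alpha\in\TT$ for which $\alpha+n\theta$ is within $n^{-1-\varepsilon/2}$ of $Z$ has measure $O(n^{-1-\varepsilon/2})$. By the Borel--Cantelli lemma, almost every $\alpha$ lies in only finitely many of these sets. Almost every $\alpha$ also has an orbit that avoids $Z$. For such $\alpha$, the noiseless trace is almost-periodic by minimality, and every trace with noise $O(n^{-1-\varepsilon})$ differs from it in finitely many positions.
\end{proof}

For an algebraic system and an algebraic starting point, Baker's theorem gives the same conclusion for noise $O(n^{-A})$, where $A$ depends on the data. Our results do not decide what happens for such data when the exponent lies between $1$ and $A$.

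\end{document}
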